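\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\low}{\mathrm{low}}

\title{Fixation probabilities beyond the strong- and low-migration limits in stochastic evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}

The strong-migration limit and the low-migration limit are the standard ways to calculate fixation probabilities in a subdivided population, and one may expect them to enclose the values under other patterns of conservative migration. We consider $D$ demes of size $N$ with Wright-Fisher updating, soft selection of intensity $\sigma/N$ and a doubly stochastic migration matrix. The same non-additive linear game is played in every deme, with strategy $A$ strictly risk-dominant over strategy $B$. We let $N$ and $D$ tend to infinity with $\sigma>0$ fixed. For every such game and every $\sigma$, three of the four bounds suggested by the two limits fail. The fixation probability of a single $B$ mutant can be exponentially larger in $D$ than in both limits, or exponentially smaller, even with symmetric migration. We find the exact extremes of its rate of decay when migration is strong within groups of demes and low between them. Over all doubly stochastic matrices, we find one extreme exactly, and the other to leading order for large $\sigma$ if $A$ is a strict Nash equilibrium. For a single $A$ mutant, the strong-migration limit is an asymptotic bound but the low-migration limit is not. For small $\sigma$, these limits give $A$ the advantage, if any, that it has at frequencies $0$ and $1/2$, respectively. Suitable non-symmetric migration moves this frequency arbitrarily close to $2/3$. Whether $2/3$ is best possible is left open.

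\medskip
\noindent\textbf{Keywords and phrases}: Fixation probability, Conservative migration, Strong-migration limit, Low-migration limit, Risk dominance, One-third law, Martingale

\noindent\textbf{Mathematics Subject Classification (2010)}: Primary 91A22; Secondary 92D25

\section{Introduction}

Whether subdivision changes the fate of a new mutant is an old question in population genetics. For genic selection in the diffusion approximation, Maruyama (1970 \cite{Mar}) showed that it does not, provided that migration leaves the deme sizes unchanged. Such migration is called conservative (Nagylaki, 1980 \cite{Nag}). The circulation theorem of evolutionary graph theory (Lieberman \emph{et al.}, 2005 \cite{LHN}) is a result of the same kind. It has been extended to graphs of demes (Marrec \emph{et al.}, 2021 \cite{MLB}, Abbara and Bitbol, 2023 \cite{AB}) and to an additive Prisoner's dilemma in identical demes linked by rare migration (Moawad \emph{et al.}, 2024 \cite{MAB}).

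Invariance is lost with dominance or with a non-additive game, and most explicit results then come from limiting cases. Under strong migration, the population behaves as if it were well mixed. Under low migration, a mutant takes over one deme at a time (Slatkin, 1981 \cite{Sla}, Hauert and Imhof, 2012 \cite{HI}, Pires and Broom, 2024 \cite{PB}). The comparison of these two limits goes back to Slatkin (1981 \cite{Sla}), and approximations for the island model interpolate between them (Cherry, 2003 \cite{Che}, Whitlock, 2003 \cite{Whi}, Ladret and Lessard, 2007 \cite{LL}). Lessard (2024 \cite{Les}) derived these limits for linear games from convergence results for Markov chains with two timescales (Ethier and Nagylaki, 1980 \cite{EN}, M\"ohle, 1998 \cite{Moh}). In the island model, as dispersal decreases, the frequency $1/3$ in the one-third law (Nowak \emph{et al.}, 2004 \cite{NSTF}) rises to $1/2$, which is the threshold for risk dominance.

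This picture suggests that the two limits are the extreme cases of conservative migration. That would amount to four bounds, one for each limit and each strategy. Mean fixation times are known not to be monotonic in the migration rate (Lombardo \emph{et al.}, 2014 \cite{LGD}). We are not aware, however, of a result on the range of fixation probabilities over conservative migration patterns for a non-additive game at a fixed intensity of selection.

In this paper, we study this range in the Wright-Fisher model of Lessard (2024 \cite{Les}) under soft selection, with the same game in all demes, as the size and the number of demes go to infinity. The deme-scaled intensity of selection is fixed, the game is non-additive, and $A$ is strictly risk-dominant over $B$. We show that only one of the four bounds holds, namely the strong-migration bound for $A$, and we measure how far the others fail.

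The model is described in Section 2. In Section 3, both limits are at work in the same population, and we obtain the exact extremes of the rate at which the fixation probability of $B$ decays with the number of demes. Section 4 gives bounds for every conservative migration matrix. In Section 5, we emulate migration that varies in time by a constant matrix, and use this to show that one of these bounds is attained and that another is sharp to leading order for strong selection. In Section 6, the same device takes the fixation probability of $A$ past its low-migration limit. Section 7 discusses the results and what remains open. The limit theorems that we need are proved in Appendices A and B, and a monotonicity property in Appendix C.

\section{Model}

There are $D$ demes of $N$ haploid individuals. Where $A$ has frequency $x$, the average payoffs are $w_A(x)=ax+b(1-x)$ and $w_B(x)=cx+d(1-x)$. Their difference is
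\begin{equation}
\delta(x)=w_A(x)-w_B(x)=\frac r2+\kappa\Big(x-\frac12\Big),
\end{equation}
where $r=a+b-c-d$ and $\kappa=a-b-c+d$. We assume throughout that
\begin{equation}\label{ass}
r>0\quad\text{and}\quad\kappa\ne0 .
\end{equation}
The first condition says that $A$ is strictly risk-dominant, and the second that the game is not additive.

Selection is soft, with intensity $s=\sigma/N$ for a fixed $\sigma>0$. It changes the frequency $x$ in a deme to
\begin{equation}\label{psi}
\psi(x)=\frac{x(1+sw_A(x))}{1+s\bar w(x)}=x+\frac{sx(1-x)\delta(x)}{1+s\bar w(x)},
\end{equation}
where $\bar w(x)=xw_A(x)+(1-x)w_B(x)$ and $N$ is large enough for all viabilities to be positive. If the frequencies of $A$ in the demes are $x_1,\ldots,x_D$, then those among offspring after migration are
\begin{equation}\label{y}
y_i=\sum_{j=1}^Dm_{ij}\psi(x_j).
\end{equation}
The numbers of $A$ individuals in the next generation are independent binomial variables with parameters $N$ and $y_i$.

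The backward migration matrix $\M=(m_{ij})$ will be called \emph{conservative} if it is doubly stochastic, irreducible and aperiodic. Then all demes have the same reproductive value, and one strategy eventually fixes. Let $\rho_A$ and $\rho_B$ be the fixation probabilities of a single $A$ mutant and a single $B$ mutant arising in a uniformly chosen deme. Our objects of study are the sets
\begin{equation}
H=\{\text{limits of }N\rho_A\},\qquad \Lambda=\Big\{\text{limits of }-\frac1D\log(N\rho_B)\Big\},
\end{equation}
where the limits are taken along all sequences of populations with conservative matrices such that $N\to\infty$ and $D\to\infty$. By a diagonal argument, these sets are closed and contain every value obtained by successive limits that include $N\to\infty$ and $D\to\infty$. We write $z^+=\max(z,0)$.

\section{Two-timescale limit}

A \emph{colony} of size $k$ is a set of $k$ demes with a fixed conservative matrix of its own. Let
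\begin{equation}
G(y)=2\int_0^y\delta(x)\,dx=ry-\kappa y(1-y).
\end{equation}
As $N\to\infty$, the fixation probability of $A$ in an isolated colony where its overall frequency is $x$ tends to Kimura's (1962 \cite{Kim}) expression
\begin{equation}\label{u}
u_k(x)=\frac{\int_0^xe^{-k\sigma G(y)}dy}{\int_0^1e^{-k\sigma G(y)}dy}.
\end{equation}
Moreover, $N$ times the fixation probability of a single $A$ or $B$ mutant, in whichever deme it arises, tends to
\begin{equation}\label{ab}
\alpha_k=\frac1{k\int_0^1e^{-k\sigma G(y)}dy}\quad\text{or}\quad\beta_k=e^{-k\sigma r}\alpha_k,
\end{equation}
respectively (see Appendix A). For $h\ge0$, we define
\begin{equation}
h_k=\alpha_k-\beta_k,\qquad \ell_k(h)=\frac1k\log\Big(1+\frac h{\beta_k}\Big),
\end{equation}
so that $\ell_k(h_k)=\sigma r$. It is shown in Appendix C that $h_k$ is strictly decreasing in $k$ if $\kappa>0$, and strictly increasing if $\kappa<0$. It is also shown there that, as $k\to\infty$, both $\alpha_k$ and $h_k$ tend to $h_\str$ and $-k^{-1}\log\beta_k$ tends to $\lambda_\str$, where
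\begin{equation}\label{strong}
h_\str=2\sigma(b-d)^+,\qquad
\lambda_\str=\sigma\Big(r-\min_{[0,1]}G\Big)=\begin{cases}\sigma r&\text{if }b\ge d,\\ \sigma(a-c)^2/\kappa&\text{if }b<d.\end{cases}
\end{equation}
These are the elements of $H$ and $\Lambda$ given by the strong-migration limit, in which the whole population is one colony.

Now take colonies of sizes $k_1,k_2,\ldots$ with $\sum_ik_i=D$, and let
\begin{equation}\label{link}
\M=(1-m)\M_0+m\M_1,
\end{equation}
where $\M_0$ is the block-diagonal matrix of the colonies and $\M_1$ is doubly stochastic. Let $J_{ij}$ be the sum of the entries of $\M_1$ with row in colony $i$ and column in colony $j$, and suppose that $(J_{ij})$ is irreducible. The \emph{two-timescale limit} is obtained by letting $m\to0$ and then $N\to\infty$. In this section, $N\rho_A$ and $N\rho_B$ also denote their values in this limit.

Suppose that all colonies are monomorphic, and let $I$ be the set of those of type $A$. Consider a deme in a $B$ colony whose row of $\M_1$ has total weight $\mu$ on the $A$ colonies. In the next generation, it contains exactly one $A$ individual with probability $Nm\mu+O(m^2)$. The same holds with the types exchanged, and two or more such events have probability $O(m^2)$. By Appendix B, the limiting fixation probabilities are those of the chain in which
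\begin{equation}\label{rates}
i\notin I\text{ joins }I\text{ at rate }\alpha_{k_i}\sum_{j\in I}J_{ij},\qquad
i\in I\text{ leaves }I\text{ at rate }\beta_{k_i}\sum_{j\notin I}J_{ij}.
\end{equation}
A single mutant must first fix in its own colony, which contributes a factor $\alpha_{k_i}$ to $N\rho_A$ or $\beta_{k_i}$ to $N\rho_B$.

For $h>0$, put
\begin{equation}
F(I)=\prod_{i\in I}\Big(1+\frac h{\beta_{k_i}}\Big)^{-1},\qquad
\Pi=\prod_{i}\Big(1+\frac h{\beta_{k_i}}\Big)=\exp\Big(\sum_ik_i\ell_{k_i}(h)\Big).
\end{equation}
Since $\M_1$ is doubly stochastic, we have $\sum_{i\in I,j\notin I}J_{ij}=\sum_{i\notin I,j\in I}J_{ij}$. The expected rate of change of $F$ is therefore
\begin{equation}
hF(I)\Big(\sum_{i\in I,j\notin I}J_{ij}-\sum_{i\notin I,j\in I}\frac{J_{ij}\alpha_{k_i}}{\beta_{k_i}+h}\Big)
=hF(I)\sum_{i\notin I,j\in I}J_{ij}\frac{h-h_{k_i}}{\beta_{k_i}+h}.
\end{equation}
If $h\ge\max_ih_{k_i}$, then $F$ is a submartingale, and the probability $\varphi(I)$ that $A$ fixes satisfies $F(I)\le1-\varphi(I)+\varphi(I)/\Pi$. For $I=\{i\}$ and for its complement, this reads
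\[
\varphi(\{i\})\le\frac h{(\beta_{k_i}+h)(1-1/\Pi)},\qquad 1-\varphi(\{i\}^c)\ge\frac h{\beta_{k_i}(\Pi-1)}.
\]
As $\alpha_{k_i}\le\beta_{k_i}+h$, we get
\begin{equation}\label{circ}
N\rho_A\le\frac h{1-1/\Pi},\qquad N\rho_B\ge\frac h{\Pi-1}.
\end{equation}
All these inequalities are reversed if $0<h\le\min_ih_{k_i}$. For colonies of equal size $k$ and $h=h_k$, they are equalities, which is the circulation theorem. The case $k=1$ is the low-migration limit, and its values in $H$ and $\Lambda$ are
\begin{equation}
h_\low=h_1,\qquad\lambda_\low=\sigma r.
\end{equation}

Let $h_-$ and $h_+$ be the smaller and the larger of $h_\low$ and $h_\str$, so that $h_-\le h_k\le h_+$ for all $k$, and define
\begin{equation}\label{lpm}
\lambda_-=\inf_{k\ge1}\ell_k(h_-),\qquad\lambda_+=\sup_{k\ge1}\ell_k(h_+).
\end{equation}
For $h=h_+$, we have $e^{D\sigma r}\le\Pi\le e^{D\lambda_+}$. For $h=h_->0$, we have $\Pi\ge e^{D\lambda_-}$, and $\lambda_->0$ because $\ell_k(h_-)\to\lambda_\str>0$. If $h_-=0$, then $\lambda_-=0$ and we use instead $N\rho_B\le\max_k\beta_k$. Hence, as $D\to\infty$, the limit points of $N\rho_A$ lie in $[h_-,h_+]$ and those of $-D^{-1}\log(N\rho_B)$ lie in $[\lambda_-,\lambda_+]$.

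To reach $\lambda_-$ and $\lambda_+$, we use a \emph{star}, made of one colony called the hub and $L$ identical colonies of size $k$ called leaves. The matrix $\M_1$ is symmetric. Its non-zero entries off the diagonal are all equal and link one deme of the hub, its \emph{gate}, to one deme of each leaf. Let $\alpha_*/N$ and $\beta_*/N$ be the fixation probabilities in the isolated hub of a single $A$ and a single $B$ at the gate, and define $\alpha$ and $\beta$ likewise for a leaf. The following calculation applies once $m\to0$, whether or not $N\to\infty$. Suppose that $\alpha\alpha_*>\beta\beta_*$. The numbers
\begin{equation}
\xi=\frac{\beta(\alpha+\beta_*)}{\alpha(\beta+\alpha_*)},\qquad\zeta=\frac{\beta_*(\beta+\alpha_*)}{\alpha_*(\alpha+\beta_*)}
\end{equation}
are less than $1$ and satisfy
\[
\alpha(\xi-1)+\beta_*(1/\zeta-1)=0,\qquad\alpha_*(\zeta-1)+\beta(1/\xi-1)=0.
\]
Thus the product of a factor $\zeta$ for an $A$ hub and a factor $\xi$ for each $A$ leaf is a martingale, as for stars of individuals (Monk \emph{et al.}, 2014 \cite{MGP}; see also Broom and Rycht\'a\v{r}, 2008 \cite{BR}). The fixation probabilities from one $A$ leaf, from one $B$ leaf and from a $B$ hub are, respectively,
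\[
\frac{1-\xi}{1-\zeta\xi^L},\qquad\frac{\zeta\xi^{L-1}(1-\xi)}{1-\zeta\xi^L},\qquad\frac{\xi^L(1-\zeta)}{1-\zeta\xi^L}.
\]
As $L\to\infty$, it follows that $N\rho_A\to\alpha(1-\xi)$ and $-D^{-1}\log(N\rho_B)\to-k^{-1}\log\xi$. If we then let $(\alpha,\beta)\to(\alpha_k,\beta_k)$ and $(\alpha_*,\beta_*)\to(h,0)$, we obtain
\begin{equation}\label{star}
N\rho_A\to\frac{\alpha_kh}{\beta_k+h},\qquad-\frac1D\log(N\rho_B)\to\ell_k(h).
\end{equation}

A hub that is a colony of size $n\to\infty$ gives $h=h_\str$. To get $h=h_\low$, take as hub $n$ colonies of size $1$, linked uniformly to one another, and let the links from the gate to the leaves be weaker by a factor that tends to $0$. By Appendix B applied to the chain (\ref{rates}), this is a star with
\[
\alpha_*=\frac{h_1}{1-e^{-n\sigma r}},\qquad\beta_*=\frac{h_1}{e^{n\sigma r}-1},
\]
and these tend to $h_\low$ and $0$ as $n\to\infty$. The size $k$ of the leaves is arbitrary, so both $\lambda_-$ and $\lambda_+$ are limit points. With uniform migration within colonies, all the matrices used are symmetric.

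Finally, $h_-<h_2<h_+$ gives $\ell_2(h_-)<\sigma r<\ell_2(h_+)$. When $b<d$, the quadratic $G$ has its minimum inside $(0,1)$, so that $1/\beta_k\sim C\sqrt k\,e^{k\lambda_\str}$ with $C>0$. Then $\ell_k(h_+)>\lambda_\str$ for large $k$. We have proved the following.

\begin{result}\label{R1}
Assume (\ref{ass}), let $\sigma>0$, and consider populations in the two-timescale limit with $D\to\infty$. The smallest and largest limit points of $N\rho_A$ are $h_-$ and $h_+$. Those of $-D^{-1}\log(N\rho_B)$ are the numbers $\lambda_-$ and $\lambda_+$ in Eq.~(\ref{lpm}). All four are reached with symmetric migration matrices, and
\[
\lambda_-<\lambda_\low\le\lambda_\str<\lambda_+ .
\]
\end{result}

\section{Bounds under conservative migration}

We now drop the separation of timescales and let $\M$ be any conservative matrix, which may depend on $N$ and $D$. We use martingale bounds in the spirit of Moran (1960 \cite{Mor}).

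Let $f$ be a smooth positive function on $[0,1]$ with $f'<0$, and suppose that
\begin{equation}\label{test}
(\log f)''\le0\quad\text{and}\quad f''+2\sigma\delta f'>0\quad\text{on }[0,1].
\end{equation}
The vector $\mathbf y$ of Eq.~(\ref{y}) is a Markov chain. Its next value is $\mathbf y'=\M\mathbf Z$, where $Z_i=\psi(X_i)$ and the $NX_i$ are independent binomial variables with parameters $N$ and $y_i$. Since $\log f$ is concave and $\M$ is doubly stochastic, Jensen's inequality gives
\begin{equation}\label{jensen}
\prod_if(y_i')\ge\prod_if(Z_i).
\end{equation}
By Eq.~(\ref{taylor}) in Appendix A, we have $\E f(Z_i)\ge f(y_i)$ as soon as $N$ exceeds a bound that depends neither on $D$ nor on $\M$. Hence $\prod_if(y_i)$ is a submartingale, whose final value is $f(0)^D$ or $f(1)^D$.

As in Eq.~(\ref{jensen}), its initial value is at least $f(0)^{D-1}f(\psi(1/N))$ for a single $A$ mutant, and at least $f(1)^{D-1}f(\psi(1-1/N))$ for a single $B$ mutant. With $R=f(0)/f(1)$, this yields
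\begin{equation}\label{univ}
N\rho_A\le\frac{-f'(0)/f(0)+o(1)}{1-R^{-D}},\qquad N\rho_B\ge\frac{-f'(1)/f(1)+o(1)}{R^D-1}
\end{equation}
as $N\to\infty$, uniformly in $D$ and $\M$. If both inequalities in (\ref{test}) are reversed, so are those in (\ref{univ}).

Take first $f(x)=e^{-\theta x}$. If $\theta>2\sigma\max\delta$, then $\theta$ is an upper bound for $H$ and $\Lambda$. If $0<\theta<2\sigma\min\delta$, it is a lower bound for both. The derivation of (\ref{univ}) did not use the sign of $r$. Exchanging the strategies therefore shows that $N\rho_B$ is bounded, so that $0$ is always a lower bound for $\Lambda$.

If $a>c$, a second choice is available. Let $\delta_\epsilon=\delta+\epsilon$, where $\epsilon$ is small and has the sign of $\kappa$, and take
\begin{equation}
f(x)=1+2\sigma\delta_\epsilon(1)\int_x^1\exp\Big(2\sigma\int_y^1\delta_\epsilon(z)\,dz\Big)dy .
\end{equation}
Then $f'<0$ and $f''=-2\sigma\delta_\epsilon f'$, so that $f''+2\sigma\delta f'=-2\sigma\epsilon f'$ has the sign of $\kappa$. The function $g=f'+2\sigma\delta_\epsilon f$ satisfies $g(1)=0$ and $g'=2\sigma\kappa f$. Hence $(\log f)''=-f'g/f^2$ has the sign of $-\kappa$ on $[0,1)$. Thus (\ref{test}) holds if $\kappa>0$ and its reverse holds if $\kappa<0$. As $\epsilon\to0$, $\log R$ tends to
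\begin{equation}
\lambda^*=\log\Big(1+\frac{2\sigma(a-c)}{\beta_1}\Big).
\end{equation}
For large $\sigma$, the integral $\int_0^1e^{-\sigma(G-\min G)}dy$ lies between a constant times $1/\sigma$ and $1$. Therefore $\lambda^*=\lambda_\str+O(\log\sigma)$.

\begin{result}\label{R2}
Assume (\ref{ass}) and let $\sigma>0$. The sets $H$ and $\Lambda$ lie in the closed interval with endpoints $2\sigma(b-d)^+$ and $2\sigma(a-c)^+$. If $a>c$, then $\lambda^*$ is an upper bound for $\Lambda$ when $\kappa>0$, and a lower bound when $\kappa<0$.
\end{result}

\section{Growing-colony limit}

Colonies in Section 3 have a fixed membership. We now show that a constant migration matrix can emulate colonies that are dissolved and formed again.

A \emph{stage} on $K$ demes is a matrix that is conservative on a set $W$ of demes and leaves the other demes isolated. A \emph{schedule} is a finite list of stages, the first with $W=\{1\}$ and the last with $W=\{1,\ldots,K\}$. Start with a single mutant in deme $1$, and run each stage until its set $W$ is monomorphic. Let $\phi_A/N$ and $\phi_B/N$ be the probabilities that an $A$ mutant and a $B$ mutant end up occupying all $K$ demes. We fix $N$ and suppose that $\phi_A>\phi_B>0$.

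Run each stage for exactly $T$ generations instead. This gives matrices $\M^{(1)},\ldots,\M^{(P)}$, the first $T$ of which are identity matrices. Consider $D=KP$ demes $(t,i)$, where $1\le i\le K$ and the layer $t$ is taken modulo $P$. Let $\M_0$ be the matrix under which an offspring in $(t,i)$ comes from $(t-1,j)$ with probability $\M^{(t)}_{ij}$. It is doubly stochastic. It is also irreducible for large $T$, since the $T$-th power of the last stage is then positive.

Under $\M_0$, the population consists of $P$ independent \emph{cohorts}. Each advances by one layer per generation, goes through the schedule repeatedly, and eventually becomes monomorphic. Let $\phi_{A,t}/N$ and $\phi_{B,t}/N$ be the fixation probabilities within its cohort of a single mutant in deme $(t,1)$. For $t=1,2$, we have $\phi_{A,t}\to\phi_A$ and $\phi_{B,t}\to\phi_B$ as $T\to\infty$, because every stage of the first round is then completed with probability tending to $1$.

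Let $\M_1$ be $\M_0$ with rows $(1,1)$ and $(2,1)$ exchanged, and define $\M$ by Eq.~(\ref{link}). This matrix has a positive diagonal entry at $(1,1)$, so it is conservative. In every generation, the cohorts that arrive in layers $1$ and $2$ exchange a fraction $m$ of the offspring in their first demes. Over $P$ generations, this happens once for every pair of consecutive cohorts.

Apply Appendix B to the population observed every $P$ generations. As $m\to0$, we get a chain on a ring of $P$ monomorphic cohorts, in which the descendants of a mutant cohort form an arc. The two ends of the arc have opposite orientations. Hence the number of $A$ cohorts increases at rate $\phi_{A,1}+\phi_{A,2}$ and decreases at rate $\phi_{B,1}+\phi_{B,2}$. Let $\omega$ be the ratio of these rates, which tends to $\phi_A/\phi_B>1$ as $T\to\infty$. With $(1,1)$ as gate, the gambler's ruin formula gives
\[
\alpha_*=\phi_{A,1}\frac{1-\omega^{-1}}{1-\omega^{-P}},\qquad\beta_*=\phi_{B,1}\frac{\omega-1}{\omega^P-1},\qquad N\rho_B=\bar\phi_B\frac{\omega-1}{\omega^P-1}.
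\]
Here $\bar\phi_B/N$ is the probability that a uniformly placed $B$ mutant fixes in its cohort, so that $\phi_{B,1}/D\le\bar\phi_B\le N$. Letting $T\to\infty$, we conclude that
\begin{equation}\label{cycle}
(\alpha_*,\beta_*)\to(\phi_A-\phi_B,0),\qquad-\frac1D\log(N\rho_B)\to\frac1K\log\frac{\phi_A}{\phi_B}.
\end{equation}

We apply this to a growing colony, whose $k$-th stage is uniform migration on $W=\{1,\ldots,k\}$, for $k=1,\ldots,K$. The mutant type must win every stage, and it enters stage $k\ge2$ at frequency $1-1/k$. As $N\to\infty$, we get
\begin{equation}
\phi_A\to\alpha_1\prod_{k=2}^Ku_k(1-1/k),\qquad\phi_B\to\beta_1\prod_{k=2}^K\big(1-u_k(1/k)\big).
\end{equation}
Since $G(1-y)\ge G(y)$ for $y\le1/2$, we have $u_k(1/k)\ge1-u_k(1-1/k)$. Together with $\alpha_1>\beta_1$, this shows that $\phi_A>\phi_B$ for large $N$. Moreover, as $k\to\infty$,
\begin{align*}
u_k(1/k)&=\alpha_k\int_0^1e^{-k\sigma G(z/k)}dz\to h_\str\int_0^1e^{-2\sigma(b-d)z}dz=1-e^{-h_\str},\\
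1-u_k(1-1/k)&=\beta_k\int_0^1e^{k\sigma(G(1)-G(1-z/k))}dz\to0 .
\end{align*}
The rate in Eq.~(\ref{cycle}) therefore tends to $h_\str$ as $K\to\infty$, and $h_\str\in\Lambda$. We already know that $h_\str\in H$. Results \ref{R1} and \ref{R2} now give the following.

\begin{result}\label{R3}
Assume (\ref{ass}). For every $\sigma>0$, the number $2\sigma(b-d)^+$ is the minimum of both $H$ and $\Lambda$ if $\kappa>0$, and the maximum of both if $\kappa<0$. If $a>c$, the other extreme of $\Lambda$ is $\lambda_\str+O(\log\sigma)$ as $\sigma\to\infty$, although it is never equal to $\lambda_\str$.
\end{result}

\section{Sliding-colony limit}

By Result \ref{R1}, the low-migration value $h_\low$ is an asymptotic bound for $N\rho_A$ in the two-timescale limit. To get past it, we let a colony slide along a line of demes.

Fix $n\ge2$ and $K>n$, and take $2K$ demes. For $1\le i\le K-1$, let $k=\min(i,n)$. In stage $i$, the demes $i-k+1,\ldots,i$ form a colony with uniform migration, which is linked symmetrically to deme $i+1$ with a low intensity $m'$. A \emph{sweep} consists of stages $1,\ldots,K-1$ in this order. The schedule consists of the initial stage with $W=\{1\}$, then $q$ sweeps, and a final stage of uniform migration of intensity $m'$ among all $2K$ demes. We let $m'\to0$, $q\to\infty$ and $N\to\infty$, in this order.

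The colony of stage $i$ is monomorphic when that stage begins, since it is a single deme or is contained in the set $W$ of the previous stage. It follows by induction that the mutant demes always form a segment $\{1,\ldots,j\}$ during the sweeps. Indeed, stage $i$ changes nothing unless $j=i$, in which case $j$ becomes $j+1$ or $j-k$. The odds of these outcomes are $\alpha_1:\beta_k$ for an $A$ mutant and $\beta_1:\alpha_k$ for a $B$ mutant. Every sweep moves $j$ at least once, until it is absorbed at $0$ or $K$.

Define $\Delta_0=1$ and
\begin{equation}\label{rec}
\Delta_j=\frac{\beta_k}{\alpha_1}(\Delta_{j-1}+\cdots+\Delta_{j-k}),\qquad k=\min(j,n),
\end{equation}
for $j\ge1$. Let $\Sigma_j=\Delta_0+\cdots+\Delta_{j-1}$, with $\Sigma_0=0$. Then $\alpha_1(\Sigma_{j+1}-\Sigma_j)=\beta_k(\Sigma_j-\Sigma_{j-k})$, so an $A$ mutant goes from $j=1$ to $j=K$ with probability $1/\Sigma_K$. For a $B$ mutant, the coefficient $\beta_k/\alpha_1$ is replaced by the larger one $\alpha_k/\beta_1$, and the probability is smaller.

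The final stage is a gambler's ruin started halfway, which $A$ wins with odds $e^{K\sigma r}:1$. Therefore,
\begin{equation}
\phi_A=\frac{\alpha_1}{\Sigma_K(1+e^{-K\sigma r})},\qquad0<\phi_B\le e^{-K\sigma r}\phi_A .
\end{equation}
As $K\to\infty$, the difference $\phi_A-\phi_B$ tends to $h^{(n)}=\alpha_1/\Sigma_\infty$, which is $0$ if $\Sigma_\infty=\infty$. Take the population built from this schedule in Section 5 as the hub of a star whose leaves are single demes. Eqs.~(\ref{star}) and (\ref{cycle}) show that
\begin{equation}\label{values}
\frac{\alpha_1h^{(n)}}{\beta_1+h^{(n)}}\in H,\qquad\ell_1(h^{(n)})\in\Lambda .
\end{equation}

The first number is strictly increasing in $h^{(n)}$ and would equal $h_\low$ for $h^{(n)}=h_1$. To compare $h^{(n)}$ with $h_1$, note that
\begin{equation}
\frac{\beta_k}{\alpha_1}\sum_{l=1}^ke^{l\sigma r}=\frac{h_k}{h_1}.
\end{equation}
If $\kappa>0$, this ratio is less than $1$ for $k\ge2$. Induction in Eq.~(\ref{rec}) then gives $\Delta_j\le e^{-j\sigma r}$, strictly for $j\ge2$, so that $h^{(n)}>\alpha_1(1-e^{-\sigma r})=h_1$. If $\kappa<0$, the inequalities are reversed. In both cases, the first number in Eq.~(\ref{values}) and $h_\str$ lie on opposite sides of $h_\low$.

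It remains to evaluate $h^{(n)}$. Put $\gamma=\beta_n/\alpha_1$. If $n\gamma\ge1$, each $\Delta_j$ with $j\ge n$ is at least the minimum of the $n$ previous terms, and $h^{(n)}=0$. If $n\gamma<1$, the terms decay geometrically, and summing Eq.~(\ref{rec}) over $j\ge n$ gives
\begin{equation}\label{sum}
(1-n\gamma)\Sigma_\infty=\Sigma_n-\gamma\sum_{l=0}^{n-1}\Sigma_l .
\end{equation}
Since $\int_0^1G(y)\,dy=\delta(1/3)=r-\delta(2/3)$, Eq.~(\ref{ab}) yields, as $\sigma\to0$,
\begin{equation}\label{third}
k\alpha_k=1+k\sigma\delta(1/3)+O(\sigma^2),\qquad k\beta_k=1-k\sigma\delta(2/3)+O(\sigma^2).
\end{equation}
Hence $\Sigma_l=l+O(\sigma)$ for $l\le n$, and the right-hand side of Eq.~(\ref{sum}) is $(n+1)/2+O(\sigma)$. On the other hand,
\[
1-n\gamma=(n+1)\sigma\delta(x_n)+O(\sigma^2),\qquad\text{where}\quad x_n=\frac{2n+1}{3n+3}.
\]
We conclude that $h^{(n)}=2\sigma\delta(x_n)^++O(\sigma^2)$, and that $h^{(n)}=0$ for small $\sigma$ if $\delta(x_n)<0$. The same holds for both numbers in Eq.~(\ref{values}). Note that $x_n\to2/3$ as $n\to\infty$, whereas $h_\low=2\sigma\delta(1/2)+O(\sigma^2)$.

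\begin{result}\label{R4}
Assume (\ref{ass}).
\begin{enumerate}
\item[(i)] For every $\sigma>0$, we have $\min H<h_\low<\max H$.
\item[(ii)] For every fixed $n\ge2$, each of $H$ and $\Lambda$ contains an element equal to
\[
2\sigma\,\delta\Big(\frac{2n+1}{3n+3}\Big)^++O(\sigma^2)\qquad\text{as }\sigma\to0.
\]
\item[(iii)] If $\delta(2/3)<0$ and $\sigma$ is small enough, then $H$ and $\Lambda$ both have minimum $0$ and maximum $2\sigma(b-d)$.
\end{enumerate}
\end{result}

\section{Discussion}

A colony of size $k$ responds to rare migrants as if it were under constant selection of strength $h_k$. For an additive game, $h_k$ does not depend on $k$, and Eq.~(\ref{circ}) reduces to Maruyama's invariance. Otherwise, a hub that is a vanishing fraction of the population can impose its own value of $h$ on all the leaves. This is why the discrepancies in Result \ref{R1} grow exponentially with the number of demes.

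The case $b=d$ corresponds to a recessive advantageous allele $A$. Both classical limits give the rate $\sigma r$ for the fixation probability of $B$, while symmetric stars bring this rate down to $0$. The case $a=c$ corresponds to a dominant advantageous allele. Both limits again give $\sigma r$, while the largest rate under conservative migration is exactly $2\sigma r$.

These results carry over to the low-mutation limit, in which the average abundance of $B$ is $\rho_B/(\rho_A+\rho_B)$ (Fudenberg and Imhof, 2006 \cite{FI}, Lessard, 2024 \cite{Les}). Both classical limits give $\rho_B/\rho_A=e^{-D\sigma r}$. In our stars, $N\rho_A$ has a positive limit as leaves are added, so the abundance of $B$ decays at the same rate as $N\rho_B$. In a coordination game, this rate can be arbitrarily close to $0$. It can also exceed $\sigma(a-c)^2/\kappa$, however small the margin $r$ of risk dominance.

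The frequency $2/3$ in Result \ref{R4} comes from the one-third law for the other strategy, as Eq.~(\ref{third}) shows. Although $A$ is rare in the population, it holds the sliding colony, and its fate depends on whether single $B$ migrants can take that colony over. For a recessive advantageous allele and small $\sigma$, the fixation probability can thus approach $4/3$ times its low-migration value. In a coexistence game whose stable frequency of $A$ lies between $1/2$ and $2/3$, and for small $\sigma$, $N\rho_A$ can tend to $0$ although it is positive in both limits.

Our examples are extreme by design. They use widely separated migration rates and many demes, and those of Sections 5 and 6 move almost all offspring of a cohort to the next layer in every generation. They do not show that the two limits fail as bounds in the island model. Nor have we found the second extreme of $H$ or $\Lambda$ for every game and every $\sigma$. In particular, for $\kappa>0$, Results \ref{R2} and \ref{R4} only place the limit points of $\max H/(2\sigma)$ and $\max\Lambda/(2\sigma)$, as $\sigma\to0$, between $\delta(2/3)$ and $\delta(1)$. It would be interesting to know whether $\delta(2/3)$ is the exact value.

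\section*{Appendix A: Fixation probabilities in a colony}

Weak convergence to a diffusion does not by itself give the fixation probability of a single mutant, so we give a direct argument. Put $v(y)=y(1-y)$, let $NX$ be binomial with parameters $N$ and $y$, and let $Z=\psi(X)$. We have
\[
\E v(X)=\Big(1-\frac1N\Big)v(y),\qquad\E\big(Xv(X)\big)=\Big(1-\frac1N\Big)v(y)\Big(y+\frac{1-2y}N\Big),
\]
as well as $\E(X-y)^2=v(y)/N$ and $\E(X-y)^4\le v(y)/N^2$. By Eq.~(\ref{psi}), $|Z-X|=O(v(X)/N)$. With the Cauchy-Schwarz inequality, we get, uniformly in $y$,
\begin{align}
\E(Z-y)&=\frac{\sigma v(y)}N\big(\delta(y)+O(N^{-1})\big),\nonumber\\
\E(Z-y)^2&=\frac{v(y)}N\big(1+O(N^{-1/2})\big),\label{mom}\\
\E|Z-y|^3&=O\big(v(y)N^{-3/2}\big).\nonumber
\end{align}
For a smooth function $f$, Taylor's formula then gives
\begin{equation}\label{taylor}
\E f(Z)-f(y)=\frac{v(y)}{2N}\big(f''(y)+2\sigma\delta(y)f'(y)+O(N^{-1/2})\big).
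\end{equation}

Now consider a colony of size $k$ with matrix $\M$, and the chain $\mathbf y'=\M\mathbf Z$ of Section 4. Let $\bar y$ be the mean of the $y_i$. The matrix $\M$ preserves means and has spectral radius less than $1$ on vectors of mean $0$. Choose a Euclidean norm on these vectors for which it is a strict contraction, and let $Q=\|\mathbf y-\bar y\mathbf 1\|^2$. The identity $\sum_i(y_i-\bar y)^2+\sum_iv(y_i)=kv(\bar y)$ shows that $Q$ and all the $v(y_i)$ are $O(v(\bar y))$. By Eq.~(\ref{mom}), there are constants $\theta<1$ and $C$ such that
\begin{equation}\label{Q}
\E(Q'\,|\,\mathbf y)\le\theta Q+Cv(\bar y)/N .
\end{equation}
The mean of a smooth function over the $y_i$ differs from its value at $\bar y$ by $O(Q)$. Since $\bar y'$ is the mean of the independent variables $Z_i$, Eq.~(\ref{mom}) also gives
\begin{equation}\label{mean}
\E(f(\bar y')\,|\,\mathbf y)-f(\bar y)=\frac{v(\bar y)}{2kN}\big(f''(\bar y)+2k\sigma\delta(\bar y)f'(\bar y)+O(N^{-1/2})\big)+O(Q/N).
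\end{equation}

The function $u_k$ solves $u_k''+2k\sigma\delta u_k'=0$. Let $g$ solve $g''+2k\sigma\delta g'=-1$ with $g(0)=g(1)=0$, and let $0<\epsilon<1$. By Eqs.~(\ref{Q}) and (\ref{mean}), for a large constant $C'$ and all large $N$, the processes
\[
u_k(\bar y)\pm\big(\epsilon g(\bar y)+C'Q/N\big)
\]
are a supermartingale and a submartingale, respectively. Both equal $1$ when $A$ is fixed and $0$ when it is lost. As $g=O(v)$ and $\epsilon$ is arbitrary, the fixation probability of $A$ is $u_k(\bar y)+o(v(\bar y))$, uniformly in $\mathbf y$.

If the overall frequency of $A$ among adults is $x$, then $\bar y=x+O(v(x)/N)$. This proves Eq.~(\ref{u}). Taking $x=1/(kN)$ and $x=1-1/(kN)$ proves Eq.~(\ref{ab}), since $\alpha_k=u_k'(0)/k$ and $\beta_k=u_k'(1)/k$.

\section*{Appendix B: Absorption probabilities with two timescales}

The following standard fact is the counterpart of M\"ohle's (1998 \cite{Moh}) lemma for absorption probabilities. Let $\mathbf U+m\mathbf V+O(m^2)$ be a transition matrix on a finite set, with two states $\mathbf 0$ and $\mathbf 1$ that are absorbing for all $m$. Suppose that the chain with matrix $\mathbf U$ eventually reaches its set $E_0$ of absorbing states, and let $\mathbf P=\lim_{\tau\to\infty}\mathbf U^\tau$. Suppose also that the continuous-time chain on $E_0$ with generator $\mathbf{VP}$ eventually reaches $\mathbf 0$ or $\mathbf 1$. Then, as $m\to0$, the probability $\varphi_m$ of absorption in $\mathbf 1$ converges to the probability obtained by making one transition according to $\mathbf P$ and then running this continuous-time chain.

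Indeed, $\varphi_m=(\mathbf U+m\mathbf V+O(m^2))\varphi_m$. Any limit point $\varphi$ satisfies $\varphi=\mathbf U\varphi$, and hence $\varphi=\mathbf P\varphi$. On $E_0$, we have $\mathbf U\varphi_m=\varphi_m$, so that $\mathbf V\varphi_m=O(m)$ and $\mathbf{VP}\varphi=0$ there. With $\varphi(\mathbf 0)=0$ and $\varphi(\mathbf 1)=1$, these equations have a unique solution. The statement extends to a perturbed continuous-time chain by uniformization.

\section*{Appendix C: Dependence on the colony size}

From Eq.~(\ref{ab}), we have
\begin{equation}\label{hk}
\frac{\sigma r}{h_k}=\frac{\sigma r}{1-e^{-k\sigma r}}\int_0^ke^{-\sigma rz}e^{\sigma\kappa z(1-z/k)}dz=\E\exp\big(\sigma\kappa Y_k(1-Y_k/k)\big).
\end{equation}
Here $Y_k=\min(Z,k-Z)$, where $Z$ has density proportional to $e^{-\sigma rz}$ on $[0,k]$. For $0\le z\le k/2$,
\[
\mathbb P(Y_k>z)=\cosh(\sigma rz)-\coth(k\sigma r/2)\sinh(\sigma rz),
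\]
which increases with $k$. The variables can thus be coupled so that $0<Y_k\le Y_{k+1}$. The function $z(1-z/k)$ is increasing in $z$ on $[0,k/2]$, and strictly increasing in $k$ for $z>0$. Hence $Y_k(1-Y_k/k)$ is strictly increasing in $k$. By Eq.~(\ref{hk}), $h_k$ is strictly decreasing if $\kappa>0$ and strictly increasing if $\kappa<0$.

Next, $1/\alpha_k=\int_0^ke^{-k\sigma G(z/k)}dz$, and the integrand tends to $e^{-2\sigma(b-d)z}$. If $b>d$, then $G(y)\ge y\min(r,2(b-d))$, and dominated convergence gives $\alpha_k\to2\sigma(b-d)$. If $b\le d$, Fatou's lemma gives $\alpha_k\to0$. In both cases $\beta_k\to0$, so $h_k$ has the same limit as $\alpha_k$.

Finally, Laplace's method gives $-k^{-1}\log\beta_k\to\sigma(r-\min G)$. The minimum of $G$ on $[0,1]$ is $0$ if $b\ge d$, and $-(b-d)^2/\kappa$ otherwise. Since $r\kappa=(a-c)^2-(b-d)^2$, this proves Eq.~(\ref{strong}).

\end{document}
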